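\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[vlined,boxruled,linesnumbered,algosection]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Resolving the Spectrum up to a Backward Error\\ with a Dimension-Free Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

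\maketitle

\begin{abstract}
For $0<\eps\leq1$, every complex square matrix of norm at most one is shown to lie within operator norm distance $\eps$ of a matrix whose block numerical range, for a suitable orthogonal decomposition into $O(\eps^{-2}\log(2/\eps))$ subspaces, equals its spectrum. This bound does not depend on the size of the matrix and is optimal up to the logarithm. The main tool is a dimension-free resolvent bound along prescribed curves, which holds after a small perturbation obtained by maximizing a penalized determinant. It follows that matrices can be approximately diagonalized with a condition number depending only on the relative error, and that every quasidiagonal operator is a norm limit of block diagonal algebraic operators.
\end{abstract}

\section{Introduction}

The eigenvalues of a large non-normal matrix $\A\in\C^{n\times n}$ are often studied through sets that are built from small compressions of $\A$. Compressions to one dimension give the numerical range
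\begin{equation*}
W(\A)=\{\langle \A x,x\rangle \mid \norm{x}=1\},
\end{equation*}
which contains the spectrum but, being convex, shows none of its gaps.

Langer and Tretter \cite{LangerTretter} proposed the quadratic numerical range (QNR), which uses the $2\times2$ compressions compatible with a decomposition $\C^n=\H_1\oplus\H_2$. It can have two components \cite{LangerMarkusMatsaevTretter} and even holes \cite{LiechtiTretter}. For $k$ summands one obtains the block numerical range $W^k(\A)$ of Tretter and Wagenhofer \cite{TretterWagenhofer}, see also \cite{Tretter}. It shrinks when the decomposition is refined and reaches the spectrum at $k=n$. Sequences of refinements for a fixed Hilbert space operator were considered by Salemi \cite{Salemi}. Jacob, Vorberg and Wyss \cite{JacobVorbergWyss} compute the QNR for a given decomposition by maximizing an objective function with a quadratic penalty, and they prove that random vector sampling deteriorates exponentially as the dimensions of both blocks grow.

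This leaves the question of how much the sets themselves can reveal in high dimensions if the decomposition may be chosen. Does the number of blocks needed to resolve the spectrum grow with $n$? For an exact answer it does, because a Jordan block requires $k=n$. We show that it does not as soon as a backward error is allowed. If $\norm{\A}\leq1$ and $0<\eps\leq1$, then there are a complex matrix $E$ and an orthogonal decomposition into $k$ subspaces such that
\begin{equation}\label{eq:intro}
\norm{E}\leq\eps,\qquad W^k(\A+E)=\sigma(\A+E),\qquad k\leq c\,\eps^{-2}\log(2/\eps),
\end{equation}
where $c$ is an absolute constant. Some matrices require $k\geq\eps^{-2}/50$. In fact, there is a single polynomial of degree at most $c\,\eps^{-2}\log(2/\eps)$ such that every contraction matrix, of any size, lies within $\eps$ of a matrix annihilated by it.

The proof rests on opening spectral gaps along prescribed curves. We show that for every matrix $\A$ and every curve $\Gamma$ of length $\ell\geq\eps$ there is an $E$ with
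\begin{equation}\label{eq:intro2}
\norm{E}\leq\eps\qquad\text{and}\qquad\norm{(\A+E-z)^{-1}}\leq 64\,\ell/\eps^2\quad\text{for all }z\in\Gamma .
\end{equation}
The closest earlier result we know of is the pseudospectral shattering theorem of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}, where a Gaussian perturbation yields a resolvent bound on a grid that is polynomial in $n/\eps$. Gaussian perturbations also underlie the proof in \cite{BKMS} of a conjecture of Davies \cite{Davies} on approximate diagonalization, again with a bound polynomial in $n$. They cannot give \eqref{eq:intro2}, since the least singular value of a Gaussian matrix of norm $\eps$ is of order $\eps/n$, see \cite{Edelman}.

We choose $E$ by maximizing a product of determinants against a Gaussian weight. The idea that a maximizer of the modulus of a polynomial keeps away from its zeros comes from work on the complex plank problem \cite{Ball}, in particular from Ortega-Moreno \cite{OrtegaMoreno} and Glazyrin, Karasev and Polyanskii \cite{GKP}. The dimension disappears in our setting because a determinant has degree one along every rank one direction, and these directions suffice to control operator norms.

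On a separable infinite-dimensional Hilbert space, the norm limits of algebraic operators were characterized by Voiculescu \cite{Voiculescu}. His theorem applies to a direct sum of matrices, but the approximants need not respect the summands, so it does not yield \eqref{eq:intro}. Davidson, Herrero and Salinas \cite{DHS} asked whether every quasidiagonal operator is a limit of algebraic quasidiagonal operators. Our result gives a positive answer.

The article has the following structure. Section~\ref{sect:BNR} relates the block numerical range to the minimal polynomial. In Section~\ref{sect:construction} we prove \eqref{eq:intro2} and \eqref{eq:intro} and give an algorithm for opening the gaps. The examples in Section~\ref{sect:examples} provide the lower bounds. Section~\ref{sect:consequences} contains consequences for the QNR, for approximate diagonalization and for quasidiagonal operators.

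We use the following notation. The scalar product on $\C^n$ is $\langle x,y\rangle=y^*x$. The symbol $\norm{\cdot}$ stands for the Euclidean norm and the induced operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. The spectrum of a matrix $M$ is $\sigma(M)$ and its least singular value is $s_{\min}(M)$. Finally, $\log^+t\coloneqq\max\{\log t,0\}$.

\section{The Block Numerical Range and the Minimal Polynomial}\label{sect:BNR}

A \emph{decomposition into $k$ blocks} is an orthogonal sum $\C^n=\H_1\oplus\dots\oplus\H_k$ of non-zero subspaces. We write $S_{\H_i}$ for the unit sphere of $\H_i$ and $S\coloneqq S_{\H_1}\times\dots\times S_{\H_k}$. Since the spaces are complex, $S$ is connected.

\begin{defi}
For $M\in\C^{n\times n}$ and $x=(x_1,\dots,x_k)\in S$ let
\begin{equation*}
M_x\coloneqq\big[\langle Mx_j,x_i\rangle\big]_{i,j=1}^k\in\C^{k\times k}.
\end{equation*}
The \emph{block numerical range} of $M$ is $W^k(M)\coloneqq\bigcup_{x\in S}\sigma(M_x)$.
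\end{defi}

For $k=1$ this is the numerical range and for $k=2$ the QNR.

\begin{remark}\label{rem:inclusion}
The matrix $M_x$ represents the compression of $M$ to the span of $x_1,\dots,x_k$. Every vector lies in such a span. Applying this to eigenvectors gives the known inclusion $\sigma(M)\subset W^k(M)$.
\end{remark}

The next proposition tells us when this inclusion can be made an equality. Its first implication follows the proof of the resolvent estimate in \cite{TretterWagenhofer}.

\begin{prop}\label{prop:equiv}
For $M\in\C^{n\times n}$ and an integer $d\geq1$ the following are equivalent.
\begin{enumerate}
\item[(i)] There is a decomposition into $k\leq d$ blocks with $W^k(M)=\sigma(M)$.
\item[(ii)] The minimal polynomial of $M$ has degree at most $d$.
\item[(iii)] There is a decomposition into $k\leq d$ blocks for which $M$ is block upper triangular with scalar diagonal blocks $\lambda_1I,\dots,\lambda_kI$.
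\end{enumerate}
Every decomposition as in (iii) satisfies $W^k(M)=\sigma(M)$ and $\prod_{i=1}^k(M-\lambda_i)=0$.
\end{prop}

\begin{proof}
Assume (i). The characteristic polynomial of $M_x$ depends continuously on $x\in S$ and has all its roots in the finite set $\sigma(M)$. It is therefore a fixed polynomial $\chi$ of degree $k$. Write a given $y\in\C^n$ as $y=\sum_i\alpha_ix_i$ with $x\in S$ and $\alpha\in\C^k$. The modulus of a determinant is the product of the singular values, so for $z\notin\sigma(M)$ we get
\begin{equation*}
\norm{(M-z)y}\geq\norm{(M_x-z)\alpha}\geq\frac{|\chi(z)|}{(\norm{M}+|z|)^{k-1}}\norm{y}.
\end{equation*}
Thus $\chi(z)(M-z)^{-1}$ has no poles. The orders of the poles of the resolvent are the multiplicities of the roots of the minimal polynomial. Hence this polynomial divides $\chi$, and (ii) holds.

Assume (ii) and let $\prod_j(z-\lambda_j)$ be the minimal polynomial. The spaces $V_i\coloneqq\ker\prod_{j\leq i}(M-\lambda_j)$ increase from $V_0=\{0\}$ to $\C^n$ and satisfy $(M-\lambda_i)V_i\subset V_{i-1}$. The non-zero spaces among the $V_i\ominus V_{i-1}$ form a decomposition as in (iii).

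Assume (iii). Every $M_x$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_k$, so $W^k(M)=\{\lambda_1,\dots,\lambda_k\}=\sigma(M)$. Moreover, $M-\lambda_i$ maps $\H_1\oplus\dots\oplus\H_i$ into $\H_1\oplus\dots\oplus\H_{i-1}$, so the product of these matrices vanishes.
\end{proof}

\section{Constructing the Perturbation and the Decomposition}\label{sect:construction}

Our aim is to reach the form (iii) by a small perturbation of $\A$. It is natural to cover the spectrum by small boxes and to sort a Schur form accordingly. However, a diagonal block whose eigenvalues lie in a small box can be far from a scalar, and it can be a long Jordan block. We therefore first perturb $\A$ so that its resolvent is bounded on the edges of the boxes, uniformly in $n$. After that, each diagonal block can be split into a few nearly scalar ones.

\subsection{Opening Spectral Gaps}\label{sect:gaps}

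Let $\A\in\C^{n\times n}$, points $z_1,\dots,z_N\in\C$ and a penalty constant $p>0$ be given. We consider the objective function $f\colon\C^{n\times n}\to\R\cup\{-\infty\}$,
\begin{equation}\label{eq:objective}
f(E)\coloneqq\sum_{j=1}^N\log\lvert\det(\A+E-z_j)\rvert^2-p\norm{E}_F^2 .
\end{equation}
Suppose that $f(E)>-\infty$, so that all matrices $\A+E-z_j$ are invertible. For unit vectors $u,v\in\C^n$ we abbreviate
\begin{equation*}
\gamma_j\coloneqq\langle(\A+E-z_j)^{-1}u,v\rangle,\qquad \beta\coloneqq\langle Ev,u\rangle .
\end{equation*}
For $w\in\C$ and invertible $X$ we have $\det(X+wuv^*)=(1+w\,v^*X^{-1}u)\det X$. Expanding the Frobenius norm as well, we obtain
\begin{equation}\label{eq:Phi}
\Phi_{u,v}(w)\coloneqq f(E+wuv^*)-f(E)=\sum_{j=1}^N\log|1+w\gamma_j|^2-2p\,\Re(w\overline{\beta})-p|w|^2 .
\end{equation}
Note that $n$ does not occur on the right-hand side.

\begin{lemma}\label{lem:weak}
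Let $\tau\geq0$ and suppose that $\Phi_{u,v}(w)\leq\tau$ for all $w\in\C$. Then
\begin{equation*}
\max_j|\gamma_j|\leq\sqrt{\e^{1+\tau}p}\qquad\text{and}\qquad\sum_{j=1}^N|\gamma_j|\leq2\sqrt{\e^{1+\tau}pN}.
\end{equation*}
\end{lemma}

\begin{proof}
We renumber the points such that $|\gamma_1|\geq\dots\geq|\gamma_N|$ and average \eqref{eq:Phi} over a circle $|w|=r$. By Jensen's formula the mean of $\log|1+w\gamma_j|$ is $\log^+(r|\gamma_j|)$, and the mean of $\Re(w\overline\beta)$ is zero. For every $m$ with $\gamma_m\neq0$ this gives
\begin{equation*}
2m\log(r|\gamma_m|)\leq2\sum_{j=1}^N\log^+(r|\gamma_j|)\leq\tau+pr^2 .
\end{equation*}
With $r^2=m/p$ we find $\log(r^2|\gamma_m|^2)\leq1+\tau$, that is,
\begin{equation*}
|\gamma_m|\leq\sqrt{\e^{1+\tau}p/m}.
\end{equation*}
Both claims follow, since $\sum_{m=1}^Nm^{-1/2}\leq2\sqrt N$.
\end{proof}

\begin{theo}\label{thm:points}
Let $\A\in\C^{n\times n}$, $z_1,\dots,z_N\in\C$ and $\eps>0$. Then there is an $E\in\C^{n\times n}$ with $\norm{E}\leq\eps$ such that all $\A+E-z_j$ are invertible and
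\begin{equation*}
\norm{(\A+E-z_j)^{-1}}\leq\frac{2\e\sqrt N}{\eps},\qquad j=1,\dots,N .
\end{equation*}
\end{theo}

\begin{proof}
Put $p\coloneqq4\e N/\eps^2$. The function $\exp f$ is the squared modulus of a non-zero polynomial times a Gaussian. It therefore attains a positive maximum at some $E$.

Let $u$ and $v$ be arbitrary unit vectors. Then $\Phi_{u,v}\leq0$, and Lemma~\ref{lem:weak} with $\tau=0$ yields
\begin{equation*}
|\langle(\A+E-z_j)^{-1}u,v\rangle|\leq\sqrt{\e p}=\frac{2\e\sqrt N}{\eps}.
\end{equation*}
Furthermore, \eqref{eq:Phi} shows that
\begin{equation*}
\Phi_{u,v}(w)=2\,\Re\Big(w\Big(\sum_{j=1}^N\gamma_j-p\overline\beta\Big)\Big)+O(|w|^2)\qquad\text{as }w\to0 .
\end{equation*}
As $w=0$ is a maximum, we have $p\overline\beta=\sum_j\gamma_j$. The second estimate of Lemma~\ref{lem:weak} now gives
\begin{equation*}
|\langle Ev,u\rangle|=|\beta|\leq2\sqrt{\e N/p}=\eps .
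\end{equation*}
Taking the supremum over $u$ and $v$ proves both norm bounds.
\end{proof}

The theorem clears a disc of radius of order $\eps/\sqrt N$ around each point, whereas a curve can be covered by $N$ discs of radius of order $1/N$. For large $N$ the cleared discs therefore cover the whole curve.

\begin{theo}\label{thm:curves}
Let $\A\in\C^{n\times n}$ and $\eps>0$. Let $\Gamma\subset\C$ be a union of finitely many rectifiable curves, each of length at least $\eps$, and let $\ell$ be the sum of their lengths. Then there is an $E\in\C^{n\times n}$ with $\norm{E}\leq\eps$ such that $\sigma(\A+E)\cap\Gamma=\varnothing$ and
\begin{equation*}
\norm{(\A+E-z)^{-1}}\leq\frac{64\,\ell}{\eps^2},\qquad z\in\Gamma .
\end{equation*}
\end{theo}

\begin{proof}
Put $\delta\coloneqq\eps^2/(64\ell)$. We cut each curve, of length $\ell_i$ say, into $\lceil\ell_i/(2\delta)\rceil$ arcs of length at most $2\delta$ and let $z_1,\dots,z_N$ be the midpoints of all these arcs. Every point of $\Gamma$ is within $\delta$ of some $z_j$. Since $\ell_i/(2\delta)\geq32$, we have
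\begin{equation*}
N\leq\frac{33}{32}\cdot\frac{\ell}{2\delta}=\frac{33\,\ell^2}{\eps^2}.
\end{equation*}
Let $E$ be as in Theorem~\ref{thm:points}. Because of $2\e\sqrt{33}<32$,
\begin{equation*}
s_{\min}(\A+E-z_j)\geq\frac{\eps}{2\e\sqrt N}\geq\frac{\eps^2}{32\,\ell}=2\delta .
\end{equation*}
The function $z\mapsto s_{\min}(\A+E-z)$ has Lipschitz constant one, so it is at least $\delta$ on $\Gamma$.
\end{proof}

\subsection{From Boxes to Blocks}

A resolvent bound on the edges of a box gives a bound on powers. The following lemma turns such a bound into a triangular form. It is obtained by discretizing the norm introduced by Rota \cite{Rota}. For earlier estimates of the distance to nilpotent operators in terms of powers, see \cite{ApostolSalinas}.

\begin{lemma}\label{lem:nilpotent}
Let $T$ be a square matrix, $r>0$ and $K\geq1$ such that $\norm{T^m}\leq Kr^m$ for all integers $m\geq0$. Then there are a decomposition into at most $2+\log_2K$ blocks and a strictly block upper triangular matrix $U$ with $\norm{T-U}\leq8r$.
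\end{lemma}

\begin{proof}
The matrix
\begin{equation*}
G\coloneqq\sum_{m=0}^\infty(2r)^{-2m}(T^m)^*T^m
\end{equation*}
satisfies $I\leq G\leq\frac43K^2I$ and $T^*GT=4r^2(G-I)\leq4r^2G$. For $i\geq0$ let $P_i$ be the spectral projection of $G^{1/2}$ for the interval $[2^i,2^{i+1}[$. These orthogonal projections sum to $I$. We have $P_i\neq0$ only if $2^i<2K$, so at most $2+\log_2K$ of them are non-zero. Their ranges form the decomposition.

Put $Y\coloneqq\sum_i2^iP_i$. Then $\norm{Yx}\leq\norm{G^{1/2}x}\leq2\norm{Yx}$ for all $x$, and hence
\begin{equation*}
\norm{YTx}\leq\norm{G^{1/2}Tx}\leq2r\norm{G^{1/2}x}\leq4r\norm{Yx}.
\end{equation*}
Thus $\norm{YTY^{-1}}\leq4r$, and $P_iTP_j=2^{j-i}P_i\,YTY^{-1}P_j$ has norm at most $2^{j-i}\,4r$.

For fixed $d\geq0$, the matrices $P_{j+d}TP_j$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. The norm of their sum over $j$ is therefore at most $2^{-d}\,4r$. With $U\coloneqq\sum_{i<j}P_iTP_j$ we conclude that
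\begin{equation*}
\norm{T-U}\leq\sum_{d=0}^\infty\Big\lVert\sum_jP_{j+d}TP_j\Big\rVert\leq8r .\qedhere
\end{equation*}
\end{proof}

For $0<\eps\leq1$ we now set
\begin{equation*}
q\coloneqq\lceil12/\eps\rceil,\qquad L\coloneqq\lfloor15+2\log_2(1/\eps)\rfloor .
\end{equation*}
We divide the square $\{z\in\C\mid|\Re z|\leq2,\ |\Im z|\leq2\}$ into $16q^2$ boxes $Q$ of side length $1/q$, denote the center of $Q$ by $\zeta_Q$, and define
\begin{equation*}
\pi_\eps(z)\coloneqq\prod_Q(z-\zeta_Q)^L .
\end{equation*}
This polynomial depends on $\eps$ only. Since $q\leq13/\eps$, its degree satisfies
\begin{equation}\label{eq:degree}
k(\eps)\coloneqq\deg\pi_\eps=16q^2L\leq\frac{2704}{\eps^2}\Big(15+2\log_2\frac1\eps\Big).
\end{equation}

\begin{theo}\label{thm:main}
Let $\A\in\C^{n\times n}$ with $\norm{\A}\leq1$ and let $0<\eps\leq1$. Then there are an $E\in\C^{n\times n}$ with $\norm{E}\leq\eps$ and a decomposition into $k\leq k(\eps)$ blocks for which $\A+E$ is block upper triangular with diagonal blocks of the form $\zeta_QI$. Moreover,
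\begin{equation*}
W^k(\A+E)=\sigma(\A+E)\qquad\text{and}\qquad\pi_\eps(\A+E)=0 .
\end{equation*}
\end{theo}

\begin{proof}
Let $\Gamma$ be the union of the edges of all boxes. It consists of $2(4q+1)$ segments of length $4$, so its total length is $\ell=32q+8\leq33q$. Theorem~\ref{thm:curves}, applied with $\eps/2$ in place of $\eps$, yields a matrix $M$ with $\norm{M-\A}\leq\eps/2$ and
\begin{equation}\label{eq:grid}
\norm{(M-z)^{-1}}\leq\frac{256\cdot33\,q}{\eps^2},\qquad z\in\Gamma .
\end{equation}
Since $\norm{M}\leq3/2$, every eigenvalue of $M$ lies in the interior of a box.

Choose a Schur form of $M$ in which eigenvalues from the same box are adjacent. This makes $M$ block upper triangular, with one diagonal block $M_Q$ for each box $Q$ that contains eigenvalues. The spectrum of $M_Q$ lies in the interior of $Q$. The matrix $(M_Q-z)^{-1}$ is a diagonal block of $(M-z)^{-1}$, so it also satisfies the bound \eqref{eq:grid}.

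On $\partial Q$ we have $|z-\zeta_Q|\leq r\coloneqq1/(\sqrt2\,q)$. Cauchy's formula
\begin{equation*}
(M_Q-\zeta_Q)^m=\frac{1}{2\pi\iu}\oint_{\partial Q}(z-\zeta_Q)^m(z-M_Q)^{-1}\,\dd z
\end{equation*}
therefore gives
\begin{equation*}
\norm{(M_Q-\zeta_Q)^m}\leq\frac{1}{2\pi}\cdot\frac4q\cdot\frac{256\cdot33\,q}{\eps^2}\,r^m\leq\frac{2^{13}}{\eps^2}\,r^m,\qquad m\geq0 .
\end{equation*}
By Lemma~\ref{lem:nilpotent}, the space on which $M_Q$ acts has a decomposition into at most $L$ blocks, with a strictly block upper triangular $U_Q$ such that
\begin{equation*}
\norm{M_Q-(\zeta_QI+U_Q)}\leq8r=\frac{4\sqrt2}{q}\leq\frac\eps2 .
\end{equation*}

We replace every $M_Q$ by $\zeta_QI+U_Q$ and call the resulting matrix $\A+E$. This modification is block diagonal, so its norm is at most $\eps/2$, and hence $\norm{E}\leq\eps$. With respect to the refined decomposition, $\A+E$ is block upper triangular with scalar diagonal blocks, and each $\zeta_Q$ occurs in at most $L$ of them. The remaining claims follow from the last statement of Proposition~\ref{prop:equiv}.
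\end{proof}

\begin{remark}
For this decomposition, $\sigma((\A+E)_x)=W^k(\A+E)$ for every $x\in S$. A single sample thus yields the whole block numerical range, in contrast to the behavior of sampling described in \cite{JacobVorbergWyss}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a backward error statement. The set $\sigma(\A+E)$ lies in the closed $\eps$-pseudospectrum of $\A$, but it need not contain $\sigma(\A)$, and we make no claim about $W^k(\A)$ itself. The construction uses a Schur form, so it is not a faster method for computing eigenvalues.
\end{remark}

\subsection{An Algorithm for Opening the Gaps}

The proof of Theorem~\ref{thm:points} uses a global maximum of the non-concave function $f$. At the cost of a larger constant, it is enough to maximize along $N+1$ rank one directions at a time. Each pass of Algorithm~\ref{alg:gaps} requires $N+1$ singular value decompositions and at most as many maximizations of the explicit function \eqref{eq:Phi} over one complex variable. We assume that these operations are carried out exactly.

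\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Opening the Gaps}\label{alg:gaps}
\KwIn{$\A$, $z_1,\dots,z_N$ and $\eps$}
$p=121N/\eps^2$ and $E=5I$\;
\Repeat{no update was made in this pass}{
Determine unit vectors $u_0,v_0$ with $|\langle Ev_0,u_0\rangle|=\norm{E}$\;
\For{$j=1,\dots,N$}{
Determine unit vectors $u_j,v_j$ with $|\langle(\A+E-z_j)^{-1}u_j,v_j\rangle|=\norm{(\A+E-z_j)^{-1}}$\;
}
\If{$\Phi_{u_j,v_j}(w)>1$ for some $j\in\{0,\dots,N\}$ and $w\in\C$}{
Update $E=E+wu_jv_j^*$ for one such pair $(j,w)$\;
}
}
\KwRet $E$\;
\end{algorithm}

\begin{prop}
Let $\norm{\A}\leq1$, $|z_j|\leq3$ for all $j$ and $0<\eps\leq1$. Then Algorithm~\ref{alg:gaps} stops after at most $3146\,nN/\eps^2$ updates, and its output satisfies
\begin{equation*}
\norm{E}\leq\eps\qquad\text{and}\qquad\norm{(\A+E-z_j)^{-1}}\leq\frac{30\sqrt N}{\eps},\quad j=1,\dots,N .
\end{equation*}
\end{prop}

\begin{proof}
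We have $s_{\min}(\A+5I-z_j)\geq1$, so $f(5I)\geq-25pn$. Applying $2\log s\leq s$ to the singular values gives $\log\lvert\det X\rvert^2\leq\sqrt n\norm{X}_F$. Hence every $E$ satisfies
\begin{equation*}
f(E)\leq N\big(4n+\sqrt n\norm{E}_F\big)-p\norm{E}_F^2\leq4nN+\frac{nN^2}{4p}\leq pn .
\end{equation*}
Each update increases $f$ by more than one, so there are at most $26pn=3146\,nN/\eps^2$ updates.

At termination, Lemma~\ref{lem:weak} applies with $\tau=1$ to each pair $(u_j,v_j)$. For $j\geq1$ it gives
\begin{equation*}
\norm{(\A+E-z_j)^{-1}}\leq\e\sqrt p\leq30\sqrt N/\eps .
\end{equation*}
Now take $(u,v)=(u_0,v_0)$, so that $|\beta|=\norm{E}$. We may assume $\beta\neq0$. Put $\rho\coloneqq1/(2\e\sqrt p)$ and $w\coloneqq-\rho\beta/|\beta|$. By Lemma~\ref{lem:weak} we have $|w\gamma_j|\leq\frac12$, and thus $\log|1+w\gamma_j|^2\geq-3\rho|\gamma_j|$. Therefore
\begin{equation*}
1\geq\Phi_{u,v}(w)\geq-6\e\rho\sqrt{pN}+2p\rho\norm{E}-p\rho^2 .
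\end{equation*}
Solving for $\norm{E}$, we arrive at
\begin{equation*}
\norm{E}\leq\frac{\e}{\sqrt p}+\frac{1}{4\e\sqrt p}+3\e\sqrt{\frac Np}\leq11\sqrt{\frac Np}=\eps .\qedhere
\end{equation*}
\end{proof}

Using this proposition in place of Theorem~\ref{thm:points} in the construction for Theorem~\ref{thm:main} changes only the absolute constants.

\section{Examples}\label{sect:examples}

The first three examples show to what extent the results above are best possible.

\begin{example}
The nilpotent Jordan block of size $n\geq2$ has norm one and minimal polynomial $z^n$. By Proposition~\ref{prop:equiv}, its block numerical range differs from its spectrum for every decomposition into fewer than $n$ blocks. So the perturbation in Theorem~\ref{thm:main} cannot be omitted.
\end{example}

\begin{example}\label{ex:lower}
Let $\A$ be the diagonal matrix whose entries are the numbers $5\eps(a+\iu b)$ with integers $|a|,|b|\leq1/(5\sqrt2\,\eps)$. Then $\norm{\A}\leq1$ and $n\geq\eps^{-2}/50$. The closed discs of radius $2\eps$ around the diagonal entries are disjoint.

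Let $\norm{E}\leq\eps$. As $\A$ is normal, all eigenvalues of $\A+tE$ with $0\leq t\leq1$ lie within $\eps$ of $\sigma(\A)$. By continuity, each disc contains an eigenvalue of $\A+E$.

Suppose that, for some decomposition into $k$ blocks, every point of $W^k(\A+E)$ is within $\eps$ of $\sigma(\A+E)$. Then $W^k(\A+E)$ lies in the union of the discs. The number of eigenvalues of $(\A+E)_x$ in a given disc, counted with multiplicity, is therefore constant on the connected set $S$. By Remark~\ref{rem:inclusion} it is positive. Hence
\begin{equation*}
k\geq n\geq\frac{1}{50\,\eps^2}.
\end{equation*}
Thus \eqref{eq:degree} is optimal up to a factor of order $\log(2/\eps)$, even if the block numerical range is only required to be $\eps$-close to the spectrum. We do not know whether the logarithm is needed.
\end{example}

\begin{example}
Let $n=1$ and $\A=0$, so that $E$ is a number with $|E|\leq\eps$. Divide the square with center $0$ and side length $2\eps$ into $N=m^2$ equal boxes with centers $z_j$. Then $E$ is within $\sqrt2\,\eps/m$ of a center, so
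\begin{equation*}
\max_j|E-z_j|^{-1}\geq\frac{\sqrt N}{\sqrt2\,\eps}.
\end{equation*}
If $\Gamma$ consists of the $m$ horizontal segments that cross the square through these centers, then $\ell=2m\eps$ and $\sup_{z\in\Gamma}|E-z|^{-1}\geq m/\eps=\ell/(2\eps^2)$. As bounds in terms of $N$, $\ell$ and $\eps$, Theorems~\ref{thm:points} and~\ref{thm:curves} are therefore sharp up to absolute constants.
\end{example}

\begin{example}
Structured matrices may need fewer blocks. The first test matrix in \cite{JacobVorbergWyss} can be written as
\begin{equation*}
\begin{bmatrix}2&1\\1&-2\end{bmatrix}\otimes I+\begin{bmatrix}\iu&3+\iu\\3+\iu&\iu\end{bmatrix}\otimes H,
\end{equation*}
where $H$ is Hermitian with spectrum in $[-2,2]$. The second $2\times2$ matrix has norm $\sqrt{13}$. Round the eigenvalues of $H$ to the midpoints of $m$ equal subintervals of $[-2,2]$. This is a perturbation of norm at most $2\sqrt{13}/m$, and the result is unitarily equivalent to a direct sum of copies of at most $m$ different $2\times2$ matrices. By Proposition~\ref{prop:equiv}, $2m$ blocks suffice in every dimension.
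\end{example}

\section{Further Dimension-Free Consequences}\label{sect:consequences}

We first return to two blocks. After a small perturbation and a controlled change of the scalar product, the QNR stays away from a prescribed line.

\begin{theo}
Let $\A\in\C^{n\times n}$ with $\norm{\A}\leq1$, let $0<\eps\leq1$ and let $\mathcal L\subset\C$ be a straight line that meets the closed unit disc. Then there are an $E$ with $\norm{E}\leq\eps$ and a Hermitian matrix $G$ with
\begin{equation*}
\frac{1}{3\pi}I\leq G\leq\frac{2^{19}}{\eps^4}I
\end{equation*}
such that the following holds. The matrix $\A+E$ has no eigenvalue on $\mathcal L$, and its spectral subspaces $\H_1$ and $\H_2$ for the two sides of $\mathcal L$ are orthogonal with respect to $\langle G\,\cdot,\cdot\rangle$. The QNR of $\A+E$ for this decomposition and this scalar product has distance at least $2^{-20}\eps^4$ from $\mathcal L$. If one of the subspaces is trivial, the QNR is understood to be the numerical range.
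\end{theo}

\begin{proof}
After a rotation and a shift we may assume that $\mathcal L=\iu\R$ and $\norm{\A}\leq2$. We apply Theorem~\ref{thm:curves} to the segment from $-4\iu$ to $4\iu$ and put $M\coloneqq\A+E$, so that $\norm{M}\leq3$. The resolvent $R(y)\coloneqq(M-\iu y)^{-1}$ satisfies $\norm{R(y)}\leq2^9\eps^{-2}$ for $|y|\leq4$ and $\norm{R(y)}\leq(|y|-3)^{-1}$ for $|y|>4$. Also, $\norm{R(y)x}\geq\norm{x}/(|y|+3)$ for all $y\in\R$. Hence
\begin{equation*}
G\coloneqq\frac1{2\pi}\int_\R R(y)^*R(y)\,\dd y
\end{equation*}
obeys the stated bounds.

Let $\H_1$ and $\H_2$ belong to the left and right half plane, respectively. For $x_i\in\H_i$ we have
\begin{equation*}
R(y)x_1=-\int_0^\infty\e^{-\iu yt}\e^{tM}x_1\,\dd t,\qquad R(y)x_2=\int_{-\infty}^0\e^{-\iu yt}\e^{tM}x_2\,\dd t .
\end{equation*}
Plancherel's theorem gives $\langle Gx_1,x_2\rangle=0$ and
\begin{equation*}
2\,\Re\langle GMx_1,x_1\rangle=\int_0^\infty\frac{\dd}{\dd t}\norm{\e^{tM}x_1}^2\,\dd t=-\norm{x_1}^2 .
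\end{equation*}
In the same way, $2\,\Re\langle GMx_2,x_2\rangle=\norm{x_2}^2$. In the new scalar product, the numerical ranges of $M|_{\H_1}$ and $M|_{\H_2}$ thus have distance at least $1/(2\norm{G})$ from $\iu\R$. Since $M$ is block diagonal, its QNR is their union.
\end{proof}

According to \cite{BKMS}, every contraction in $\C^{n\times n}$ is within $\eps\in\left]0,1\right[$ of a matrix with an eigenvector basis of condition number at most $4n^{3/2}(1+1/\eps)$. Our next bound is much weaker in $\eps$, but it shows that no dependence on $n$ is necessary.

\begin{theo}
There is an absolute constant $c>0$ with the following property. For all $\A\in\C^{n\times n}$ with $\norm{\A}\leq1$ and all $0<\eps\leq1$ there are a diagonal matrix $\Lambda$ and an invertible matrix $V$ such that
\begin{equation*}
\norm{\A-V\Lambda V^{-1}}\leq\eps\qquad\text{and}\qquad\norm{V}\norm{V^{-1}}\leq\exp\Big(\frac{c}{\eps^2}\log^2\frac2\eps\Big).
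\end{equation*}
\end{theo}

\begin{proof}
We apply Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$. Let $k$ be the number of blocks, $q=\lceil24/\eps\rceil$ and $\delta\coloneqq1/(2kq)$. We add $j\delta$ to the $j$th diagonal block and call the result $M$. Then $\norm{M-\A}\leq\eps$. Different centers $\zeta_Q$ are at least $1/q$ apart, so the new diagonal scalars $\lambda_1,\dots,\lambda_k$ are at least $\delta$ apart. By Proposition~\ref{prop:equiv}, the minimal polynomial of $M$ has simple roots. Hence $M=\sum_j\lambda_jP_j$ with the Riesz projections $P_j$.

Write $M=\Delta+U$, where $\Delta$ is block diagonal and $U$ is strictly block upper triangular. Then $\norm{U}\leq2\norm{M}\leq4$. On the circle $|z-\lambda_j|=\delta/2$ we have $\norm{(z-\Delta)^{-1}}\leq2/\delta$ and $((z-\Delta)^{-1}U)^k=0$. Integrating the finite Neumann series for $(z-M)^{-1}$ over this circle gives
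\begin{equation*}
\norm{P_j}\leq\sum_{m=0}^{k-1}(8/\delta)^m\leq(16kq)^k .
\end{equation*}

The matrix $G\coloneqq\sum_jP_j^*P_j$ satisfies $k^{-1}I\leq G\leq k(16kq)^{2k}I$ and $GP_j=P_j^*G$. So the matrices $G^{1/2}P_jG^{-1/2}$ are mutually orthogonal Hermitian projections, and $G^{1/2}MG^{-1/2}$ is normal. Diagonalizing it by a unitary matrix, we obtain $M=V\Lambda V^{-1}$ with
\begin{equation*}
\norm{V}\norm{V^{-1}}\leq k(16kq)^k .
\end{equation*}
The claim follows from \eqref{eq:degree}.
\end{proof}

Finally, we consider bounded operators on a separable complex Hilbert space. Such an operator is \emph{block diagonal} if it is an orthogonal direct sum of operators on finite-dimensional spaces, and it is \emph{algebraic} if it is annihilated by a non-zero polynomial. By \cite{Halmos}, the \emph{quasidiagonal} operators are exactly the norm limits of block diagonal operators. The following theorem answers the question from \cite{DHS} mentioned in the introduction.

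\begin{theo}
Every quasidiagonal operator is a norm limit of block diagonal algebraic operators.
\end{theo}

\begin{proof}
It suffices to approximate a block diagonal operator $\bigoplus_m\A_m$ of norm at most one. Given $0<\eps\leq1$, Theorem~\ref{thm:main} provides matrices $E_m$ with $\norm{E_m}\leq\eps$ and $\pi_\eps(\A_m+E_m)=0$. The polynomial does not depend on $m$. Hence $\bigoplus_m(\A_m+E_m)$ is block diagonal and algebraic, and its distance to $\bigoplus_m\A_m$ is at most $\eps$.
\end{proof}

\end{document}
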